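\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\cF{\mathcal F}\def\cH{\mathcal H}\def\cN{\mathcal N}\def\cU{\mathcal U}
\def\bX{\mathbf X}\def\bA{\mathbf A}\def\bu{\mathbf u}
\def\ep{\epsilon}

\begin{document}

\title{\large\bf Finite populations for weighted mean-field systems with jumps:\\ rigidity of decentralized controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We ask whether the weighted mean-field control problem of Tang and Xiong describes a large finite population. We take exponential L\'evy weights and a coercive cost of quadratic growth. Suppose that the interaction is strongly monotone and that the weights can rise in one of three specified ways. We prove, for every population size $N\ge2$, that if each agent uses only its own noise and the cost is finite, then each state is a function of that agent's current weight. In natural examples this is impossible, so every such control has infinite cost, although the limit problem is well behaved. When a suitable emergency feedback exists, the agents can asymptotically achieve the mean-field cost, communicating only on an event of superpolynomially small probability. For the scalar linear quadratic model with constant coefficients, nonzero initial state and weights that can jump upward, we determine exactly when the $N$-agent value converges. It is either within $O(1/N)$ of the mean-field value or infinite for all $N\ge2$.

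\section{Introduction}

Tang and Xiong \cite{TX1,TX2} obtained a maximum principle for weighted McKean--Vlasov systems. With autonomous weights, their system reads
\begin{equation}\label{mf}
\left\{\begin{aligned}
dX&=b(X,\mu,u)dt+\sigma(X,\mu,u)dW+\int_{U_0}\eta(X,u,z)\widetilde\cN(dt,dz),\\
dA&=A\Big(\alpha\,dt+\beta^\top dW+\int_{U_0}\gamma(z)\widetilde\cN(dt,dz)\Big),\\
\mu(t)&=\EE\big(A(t)\delta_{X(t)}\big),\qquad X(0)=x,\quad A(0)=a>0.
\end{aligned}\right.
\end{equation}
The model goes back to Kurtz and Xiong \cite{KX1}. It stands for a population in which agent $i$ has state $X_i$ and influence $A_i$. With $N$ agents, $\mu$ is replaced by
\begin{equation}\label{emp}
\mu^N(t)=\frac1N\sum_{j=1}^NA_j(t)\delta_{X_j(t)}.
\end{equation}
One expects the optimal control of (\ref{mf}), run by each agent on its own noise, to be nearly optimal when $N$ is large. We ask whether this is true.

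A distinctive feature of \cite{TX2} is that the measure derivatives of $b$ and $\sigma$ may grow linearly, which admits interaction through $\EE(AX)$. For such an interaction the answer can be negative. Consider
\begin{equation}\label{toy}
dX_i=\Big(\frac1N\sum_jA_jX_j+u_i\Big)dt+dW_i,\qquad dA_i=A_i\,dW_i,
\end{equation}
with running cost $X_i^2+u_i^2$. The limit problem is linear quadratic and uniformly convex. In (\ref{toy}), however, a common displacement of the states is multiplied by $\exp(N^{-1}\sum_j\int A_jdt)$, which has no finite moment of positive order. This does not yet answer the question, because an agent with a large weight knows it and may try to compensate. The main work is to rule out all such attempts. We show that, for every $N\ge2$, every control of (\ref{toy}) in which each agent uses only its own noise has infinite cost. This remains true if each agent also watches a fixed group of at most $\sqrt N$ noises, its own included, and learns all the others after an arbitrarily short delay.

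These facts follow from a rigidity theorem for nonlinear systems in any dimension with a strongly monotone interaction (Theorem \ref{nec}, under Hypothesis \ref{h2}). To prove it, we resample the past of one agent while keeping its present weight, and then let a second weight become very large. Any trace of the resampling in the second agent's state is amplified faster than the probability of this event decays. Two further theorems describe what communication can repair. If an emergency feedback is available, a rare alarm suffices. In the scalar linear quadratic model with upward jumps in the weights we obtain a complete classification. In part of its parameter range, arbitrarily small upward jumps turn convergence of the centralized values into infinite cost.

Without weights, convergence of $N$-agent control problems is known in considerable generality \cite{CD,L,DPT}. Controls based on local information are asymptotically optimal in linear quadratic models \cite{HCM}. Their loss per agent is $O(1/N)$ in the settings of Huang and Yang \cite{HY} and Jackson and Lacker \cite{JL}. For uncontrolled weighted systems with bounded coefficients, the finite-sample error was estimated in \cite{KX2}. Mean-field limits with other kinds of evolving weights appear in \cite{BCH,FZ}. Explosion of moments caused by lognormal coefficients is familiar in finance: see \cite{SS} for the observation of Hogan and Weintraub on interest rates, and \cite{AP,LM,G} for volatility models. Those results concern a given uncontrolled equation. We know of no earlier result showing that the explosion survives every control with a given information structure.

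Several of our tools have predecessors. Forcing an explosion by shifting the noise is as in \cite{G}. The alarm is a variant of the stopping device of \cite{KX1}. Lemma \ref{free} was suggested by the maximal correlation of partial sums \cite{DKS}. The comparison through the adjoint process in Section 6 follows the method of \cite{CD}.

Section 2 states the problem and the results, and Section 3 treats the finite system. Sections 4 and 5 prove the necessary condition and the sufficient condition. Section 6 contains three examples, including the linear quadratic classification, and Section 7 concludes. The letters $K$ and $c$ denote positive constants that may change between occurrences. Time arguments are often suppressed, and left limits are understood in jump integrals.

\section{Problem formulation and main results}

Let $\omega_i=(W_i,\cN_i)$, $1\le i\le N$, be independent copies of $(W,\cN)$. Here $W$ is an $n$-dimensional Brownian motion and $\cN$ is an independent Poisson random measure with $\sigma$-finite intensity $\nu$ on a standard Borel space $U_0$. Filtrations are the augmented natural ones, the horizon is $T$, and $N\ge2$. The weight $A_i$ solves the second equation of (\ref{mf}) with noise $\omega_i$. The states $X_i\in\RR^d$ solve
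\begin{equation}\label{sys}
dX_i=b(X_i,\mu^N,u_i)dt+\sigma(X_i,\mu^N,u_i)dW_i+\int_{U_0}\eta(X_i,u_i,z)\widetilde\cN_i(dt,dz),\quad X_i(0)=x.
\end{equation}
We write $\bX,\bA,\bu$ for the corresponding $N$-tuples. With $\iota(x)=x$, put $m^N=\langle\mu^N,\iota\rangle$. As in \cite{TX2}, finite measures with a first moment carry the metric
\[
\rho(\mu,\mu')=\sup\big\{|\langle\mu-\mu',g\rangle|:\ g\text{ is 1-Lipschitz and }|g(x)|\le1+|x|\big\}.
\]
Let $\cU$ be the set of predictable $\RR^k$-valued controls of (\ref{mf}) with $\EE\int_0^T|u|^2dt<\infty$. Let $\cU_N$ be the analogous set of $N$-tuples, which may use all the noises. The costs are
\[
J(u)=\EE\Big(\int_0^Tf(X,A,u)dt+\Phi(X(T),A(T))\Big)
\]
and $J_N(\bu)$, the average over $i$ of the same expression for $(X_i,A_i,u_i)$.

\begin{hypothesis}\label{h1}
\begin{enumerate}[(1)]
\item $b$ and $\sigma$ are Lipschitz in $(x,\mu,u)$.
\item $\eta$ is measurable, and $(x,u)\mapsto\eta(x,u,\cdot)$ is a Lipschitz map into $L^p(\nu)$ for every $p\ge2$.
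\item $\alpha$ and $\beta$ are constant, $\inf(1+\gamma)>0$, and $\gamma\in L^p(\nu)$ for every $p\ge1$.
\item $f$ and $\Phi$ have Lipschitz gradients, $\Phi\ge0$, and $f(x,a,u)\ge c(|x|^2+|u|^2)$.
\end{enumerate}
\end{hypothesis}

\begin{definition}
A random variable or process is \emph{free of} $\omega_j$ if, up to null sets, it is a function of $(\omega_l)_{l\ne j}$. A control $\bu$ \emph{separates} two agents $i\ne j$ if $u_i$ is free of $\omega_j$, $u_j$ is free of $\omega_i$, and every other $u_l$ is free of at least one of these two noises. It is \emph{decentralized} if each $u_i$ is a function of $\omega_i$ alone.
\end{definition}

A decentralized control separates every pair. Independent copies of any $u\in\cU$ form a decentralized control.

\begin{problem}
Compare $V=\inf_\cU J$ with $V_N=\inf_{\cU_N}J_N$ and with the infimum $V_N^{\rm d}$ of $J_N$ over decentralized controls.
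\end{problem}

\begin{definition}
An $\RR^d$-valued coefficient $\phi$ is \emph{reinforcing} if there is $c>0$ such that, for all $x,\mu,u,y,y'$ and $w>0$,
\[
\big\langle y-y',\ \phi(x,\mu+w\delta_y,u)-\phi(x,\mu+w\delta_{y'},u)\big\rangle\ge c\,w|y-y'|^2.
\]
\end{definition}

For smooth $\phi$, this says that the derivative $\phi_{\mu,1}$ of \cite{TX2} is uniformly positive definite. A map $g:\RR^d\to\RR^d$ is \emph{monotone} if $\langle x-x',g(x)-g(x')\rangle\ge0$ for all $x,x'$. In particular, constant maps are monotone.

\begin{hypothesis}\label{h2}
At least one of the following holds.
\begin{enumerate}[(a)]
\item $b$ is reinforcing, $\sigma=\sigma(x,u)$, $\beta\ne0$, and $\sigma(\cdot,u)\beta$ is monotone for every $u$.
\item $b$ is reinforcing and $\sigma=\sigma(x,u)$. On a set of marks $z$ of positive measure, $\gamma(z)>0$ and $\eta(\cdot,u,z)$ is monotone for every $u$.
\item $\sigma e$ is reinforcing for some $e\in\RR^n$, $\eta=0$, and $\nu(\gamma>0)>0$.
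\end{enumerate}
\end{hypothesis}

Our first result is a necessary condition for finite cost.

\begin{theorem}[Rigidity]\label{nec}
Assume Hypotheses \ref{h1} and \ref{h2}. Let $\bu\in\cU_N$ satisfy
\begin{equation}\label{mom}
\EE\sup_{t\le T}|\bX(t)|^q<\infty\quad\text{for some }q>1,
\end{equation}
as is the case whenever $J_N(\bu)<\infty$.
\begin{enumerate}[(i)]
\item If $\bu$ is decentralized, then for every $i$ and a.e.\ $t$, $X_i(t)$ is a deterministic function of $A_i(t)$. Consequently $V_N^{\rm d}=\infty$ if there is a vector $e_0\perp\beta$ such that $\sigma e_0$ never vanishes.
\item Suppose that the reinforcing coefficient depends on $\mu$ only through $\langle\mu,\iota\rangle$. If $\bu$ separates agent $i$ from some other agent, then
\begin{equation}\label{hedge}
\sigma(X_i,\mu^N,u_i)+X_i\beta^\top=0,\qquad(1+\gamma(z))\eta(X_i,u_i,z)+\gamma(z)X_i=0
\end{equation}
holds $dt\,d\nu\,d\PP$-a.e., the first identity being understood $dt\,d\PP$-a.e. If $\bu$ is decentralized, each $A_iX_i$ is deterministic.
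\end{enumerate}
\end{theorem}

\begin{remark}\label{info}
Suppose that $u_l$ uses only the noises in a fixed set $S_l\ni l$ with $|S_l|\le\sqrt N$. Then $\sum_l|S_l|(|S_l|-1)<N(N-1)$, so some pair lies in no $S_l$, and this pair is separated. The theorem holds on every horizon. Hence, if the remaining noises are revealed after a positive delay, its conclusions hold until the delay has elapsed.
\end{remark}

For the sufficient condition, each agent raises an alarm when its own weight becomes large:
\[
\tau_N=\inf\big\{t:\ \max_jA_j(t)\ge\sqrt N\big\}.
\]
After the alarm the agents use an emergency feedback, which we assume to exist.
\begin{enumerate}
\item[(S)] For each $N$ there is a continuous feedback $\bu=\mathsf k_N(\bX,\bA)$, Lipschitz in $\bX$ uniformly for bounded $\bA$, with the following property. When it is started at time $s$ from $(\mathbf x,\mathbf a)$,
\[
\EE\Big(|\bX(T)|^2+\int_s^T(|\bX|^2+|\bu|^2)dt\Big)\le(1+|\mathbf x|^2)\Big(N+\sum_j(a_j+a_j^{-1})\Big)^K,
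\]
where $K$ does not depend on $N,s,\mathbf x,\mathbf a$. If $\gamma=0$, an additional factor $\exp(K\sum_ja_j/N)$ is allowed.
\end{enumerate}
For instance, (S) holds if $b=b_0(x,\mu)+u$ and neither $\sigma$ nor $\eta$ depends on $(\mu,u)$. One takes $u_i=-b_0(X_i,\mu^N)$.

\begin{theorem}[Sufficiency]\label{suf}
Assume Hypothesis \ref{h1} and (S). Let $u\in\cU$ satisfy $\EE\int_0^T|u|^pdt<\infty$ for all $p$. Let $\bu^N$ consist of independent copies of $u$ until $\tau_N$, and of the feedback in (S) afterwards. Then $\PP(\tau_N\le T)=O(N^{-p})$ for every $p$, and $J_N(\bu^N)\to J(u)$. In particular, $\limsup_NV_N\le V<\infty$.
\end{theorem}

Our last result concerns the linear quadratic example of \cite{TX2}, with constant coefficients and with jumps allowed in the weight. Thus $d=n=k=1$, $m=\EE(AX)$, and
\begin{equation}\label{lq}
\begin{gathered}
dX=(b_1X+b_2m+b_3u)dt+(\sigma_1X+\sigma_2m+\sigma_3u)dW,\\
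J(u)=\EE\Big(\int_0^T(R_1X^2+R_2u^2)dt+R_3X(T)^2\Big).
\end{gathered}
\end{equation}

\begin{theorem}[Classification]\label{class}
In (\ref{lq}), let $x\ne0$, $R_1,R_2>0$ and $R_3\ge0$, and assume Hypothesis \ref{h1}(3).
\begin{enumerate}[(i)]
\item If $\sigma_2=0$ and $b_2\le0$, then $|V_N-V|+|V_N^{\rm d}-V|\le K/N$.
\item Let $\nu(\gamma>0)>0$, and let $\sigma_2\ne0$ or $b_2>0$. Then $V_N^{\rm d}=\infty$ for all $N\ge2$. If
\begin{equation}\label{C}
\big(\sigma_3=0\text{ and }b_3\ne0\big)\quad\text{or}\quad\big(\sigma_3\ne0\text{ and }b_2\le b_3\sigma_2/\sigma_3\big),
\end{equation}
then $|V_N-V|\le K/N$. If (\ref{C}) fails, then $V_N=\infty$ for all $N\ge2$.
\item If $\gamma=0$, $\beta\ne0$ and $(b_3,\sigma_3)\ne(0,0)$, then $|V_N-V|\le K/N$, whether or not (\ref{C}) holds.
\end{enumerate}
\end{theorem}

\section{Existence and uniqueness for the finite system}

Since $\ln(1+\gamma)\in L^1(\nu)$, the weights are given by
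\begin{equation}\label{A}
A_i(t)=a\exp\Big(\Big(\alpha-\tfrac12|\beta|^2-\int\gamma\,d\nu\Big)t+\beta^\top W_i(t)\Big)\prod(1+\gamma(z)),
\end{equation}
where the product runs over the points of $\cN_i$ up to time $t$. The L\'evy process $\ln(A_i/a)$ has all exponential moments. By Doob's inequality, $\EE\sup_{t\le T}A_i(t)^p<\infty$ for every real $p$; compare \cite[Lemma 3.1]{TX2}.

We have $\rho(\EE A\delta_X,\EE A\delta_{X'})\le K\|X-X'\|_{L^2}$. The usual Picard iteration therefore solves (\ref{mf}) uniquely and shows that $J$ is finite and continuous on $\cU$. The solution satisfies $\EE\sup|X|^p<\infty$ whenever $p\ge2$ and $\EE\int|u|^pdt<\infty$. For the finite system we have the following weaker statement. Put $\Theta=(1+|\bA|)(1+|\bX|)+|\bu|$.

\begin{theorem}\label{ex}
Under Hypothesis \ref{h1}, (\ref{sys}) has a unique solution for each $\bu\in\cU_N$. If $(\int_0^T|\bX|^2dt)^{1/2}\in L^q$ for some $q\in(1,2]$, then
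\[
\Big(\int_0^T\Theta^2dt\Big)^{1/2},\qquad\sup_{t\le T}|\bX(t)|,\qquad\sup_{t\le T}|m^N(t)|
\]
belong to $L^p$ for all $1\le p<q$. If $J_N(\bu)<\infty$, this holds with $q=2$.
\end{theorem}

\begin{proof}
The definition of $\rho$ gives
\begin{equation}\label{rho}
\rho\Big(\frac1N\sum_ja_j\delta_{x_j},\frac1N\sum_ja_j\delta_{x_j'}\Big)\le\frac1N\sum_ja_j|x_j-x_j'|.
\end{equation}
Thus (\ref{sys}) has uniformly Lipschitz coefficients until $|\bA|$ exceeds a given level. The weights do not depend on $\bX$ and are pathwise bounded, so letting the level grow gives existence and uniqueness. Along the solution, $|b|+|\sigma|+\|\eta\|_{L^2(\nu)}\le K\Theta$. H\"older's inequality gives the assertion about $\Theta$. The inequality $\EE\sup|M|^p\le K\EE\langle M\rangle_T^{p/2}$, valid for locally square integrable martingales when $p\le2$, gives the assertion about $\bX$. H\"older's inequality then gives the one about $m^N$.
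\end{proof}

\section{Necessary condition}

In this section constants may depend on $N$. We assume (\ref{mom}), and we may take $q<2$.

We first construct an event on which one weight rises abruptly. Suppose that $\nu(\gamma>0)>0$ and that the initial weights lie in a fixed compact subset of $(0,\infty)$. Choose $g>0$ such that $D=\{z:e^g\le1+\gamma(z)\le e^{2g}\}$ has positive measure. This measure is finite because $\gamma\in L^1(\nu)$. For a large integer $\ell$, put
\[
L=e^{\ell g},\qquad\delta=L^{-5},\qquad\tau_W=\inf\{t:\max_j|W_j(t)|\ge1\}.
\]
Remove from the products in (\ref{A}) the points of $\cN_1$ with marks in $D$. Let $\Omega'$ be the event that the $N$ remaining products stay in $[1/2,2]$ up to time $h_0$. We fix $h_0>0$ so small that $\PP(\Omega')>0$. Let $\Omega_\ell$ be the intersection of $\Omega'$ with the independent event that $\cN_1$ has exactly $\ell$ points in $[0,\delta]\times D$ and none in $(\delta,h_0]\times D$. Write $\PP_\ell=\PP(\cdot\mid\Omega_\ell)$. Then
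\begin{equation}\label{b1}
\PP(\Omega_\ell)\ge e^{-K\ell^2},\qquad\PP_\ell(\tau_W\le t)=\PP(\tau_W\le t)\le Ke^{-c/t}.
\end{equation}
On $\Omega_\ell$, for $t\le\tau_W\wedge h_0$,
\begin{equation}\label{b2}
c\le A_j(t)\le K\ \ (j\ge2),\qquad A_1(t)\le KL^2,\qquad A_1(t)>cL\ \text{ if }t\ge\delta.
\end{equation}
Under $\PP_\ell$, the $W_j$ are Brownian motions in the filtration initially enlarged by all the Poisson measures.

Let $\cH=\sigma(\omega_l:l\ne2)$.

\begin{lemma}\label{key}
Under the assumptions of Theorem \ref{nec}, suppose that $\bu$ separates agents $1$ and $2$. Then, for every $s<T$, $X_1(s)$ is measurable with respect to $\cH\vee\sigma(A_2(s))$.
\end{lemma}

\begin{proof}
\emph{Step 1: a coupling.} Resample $\omega_2$ on $[0,s]$ from its conditional law given $A_2(s)$. Keep its later increments and all the other noises. The new family of noises has the original law, and we mark the resulting processes with primes. On $[s,T]$ the two systems have the same noises and the same weights. Put
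\[
\xi=X_1-X_1',\qquad\zeta=(X_l-X_l')_{l\ge2},\qquad v=\bu-\bu',\qquad w=A_1/N.
\]
By separation, $v_1=0$, and each $v_l$ either vanishes or does not depend on $\omega_1$. Given $\cH\vee\sigma(A_2(s))$, the variables $X_1(s)$ and $X_1'(s)$ are independent with the same law. It is therefore enough to prove that $\xi(s)=0$ a.s.

Suppose not. For some $M\ge1$, there is positive probability that at time $s$ we have $|\zeta|\le M$ and $|\xi|,A_1,\dots,A_N\in[1/M,M]$. Condition on this event and take $s$ as the new origin of time. We still have $\sup|\xi|\in L^q$ and $\EE\int|v|^2dt<\infty$. The future noise of agent $1$ is independent of the family formed by the initial data, the other noises and $v$.

For $\phi=b,\sigma$, write the difference between the two coefficients of agent $l$ as $\phi_l^1+\phi_l^0$. Here $\phi_l^1$ is the difference produced by moving only the first atom of $\mu^N$ from $X_1$ to $X_1'$. Let $\eta_l^0$ be the difference of the jump coefficients. By (\ref{rho}), as long as $A_2,\dots,A_N$ stay below a fixed constant,
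\begin{equation}\label{split}
|\phi_l^1|\le Kw|\xi|,\qquad|\phi_l^0|+\|\eta_l^0\|_{L^2(\nu)}\le K(|\xi|+|\zeta|+|v_l|).
\end{equation}
In cases (a) and (b) of Hypothesis \ref{h2}, $\langle\xi,b_1^1\rangle\ge c_0w|\xi|^2$ and $\sigma_l^1=0$. In case (c), $|\sigma_1^1|\ge c_0w|\xi|$. Here $c_0>0$ is fixed.

\emph{Step 2: cases (a) and (b).} Let $h>0$ be small and $\lambda\ge1$. We define $\PP^\lambda$ by changing only the law of $\omega_1$ on $[0,h]$.

In case (a), give $W_1$ the drift $\lambda\beta$, and put $B=b_1^1+\lambda\sigma_1^0\beta$. In case (b), choose a set $D_0$ of the marks in the hypothesis with $0<\nu(D_0)<\infty$ and $\inf_{D_0}\gamma>0$. Multiply the intensity of $\cN_1$ on $D_0$ by $\lambda$, and put $B=b_1^1$. In both cases $\langle\xi,B\rangle\ge c_0w|\xi|^2$. With $q'=q/(q-1)>2$, there is $c_1=c_1(h)>0$ such that
\begin{equation}\label{tilt}
\Big\|\frac{d\PP^\lambda}{d\PP}\Big\|_{L^{q'}}\le e^{K\lambda^{q'}},\qquad\lim_{\lambda\to\infty}\PP^\lambda\Big(\int_0^hw\,dt\ge e^{c_1\lambda}\Big)=1.
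\end{equation}
The first assertion is a Gaussian or Poisson moment computation. For the second, use (\ref{A}). It writes $w$ as a positive process whose law does not depend on $\lambda$, multiplied by $e^{\lambda|\beta|^2t}$ in case (a) and by the product over the marks in $D_0$ in case (b).

Let $r=\langle\xi,B\rangle/|\xi|^2$, with $r=c_0w$ where $\xi=0$, and let $\Gamma(t)=\exp(-\int_0^tr)$. In case (b), also multiply $\Gamma$ by $|\xi(t-)|/|\xi(t)|$ at each point of $\cN_1$ with mark in $D_0$, with $0/0=1$. This factor is at most $1$ by monotonicity. Thus
\[
0<\Gamma(t)\le\exp\Big(-c_0\int_0^tw\Big).
\]
Set $S=\Gamma^2|\xi|^2$ and $Z=\Gamma^2|\zeta|^2$. In It\^o's formula for $S$, the term containing $B$ and the jumps of agent $1$ with marks in $D_0$ cancel exactly. We obtain
\[
S=S(0)+I_1,\qquad Z=Z(0)+C+I_2,
\]
where $C$ collects the terms containing $b_l^1$ or $r$, and the downward jumps caused by $\Gamma$. By (\ref{split}),
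\begin{equation}\label{dC}
dC\le2w\sqrt Z\big(K_0\sqrt S-c_0\sqrt Z\big)dt.
\end{equation}

Put $M_1=M^2\max(1,2K_0^2/c_0^2)$. Let $\tau$ be the first time at which
\[
|S-S(0)|\ge\frac1{2M^2},\quad\text{or}\quad Z\ge M_1+1,\quad\text{or}\quad\max_{j\ge2}A_j\ge2M.
\]
Under $\PP^\lambda$, the processes $I_1$ and $I_2$ are sums of drifts, local martingales and sums of squared jumps. In case (b) the drift of $I_1$ includes the original compensator on $D_0$. Before $\tau$, the drifts, the densities of the predictable brackets, and the densities of the compensators of the sums are at most $K(1+|v|^2)$. This follows from (\ref{split}) and $\Gamma\le1$, and $K$ does not depend on $\lambda$ or $h$. Since the law of $v$ is unchanged,
\[
\EE^\lambda\sup_{t\le\tau\wedge h}(|I_1|+|I_2|)\le K(\ep_h+\sqrt{\ep_h}),\qquad\ep_h=\EE\int_0^h(1+|v|^2)dt.
\]
Before $\tau$ we have $S\le2M^2$, so (\ref{dC}) gives $dC\le0$ while $Z\ge M_1$. Starting from the last visit of $Z$ to $[0,M_1]$, we get $Z\le M_1+2\sup_{[0,\tau\wedge h]}|I_2|$ on $[0,\tau\wedge h]$. The laws of $A_2,\dots,A_N$ are also unchanged. We can therefore fix $h$ so small that $\PP^\lambda(\tau>h)\ge3/4$ for every $\lambda$.

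On $\{\tau>h\}$ we have $|\xi(h)|\ge(2M)^{-1}\exp(c_0\int_0^hw)$. By (\ref{tilt}) and H\"older's inequality, for large $\lambda$,
\[
\frac1{4M}\exp\big(c_0e^{c_1\lambda}\big)\le\EE^\lambda|\xi(h)|\le\|\xi(h)\|_{L^q}\,e^{K\lambda^{q'}}.
\]
This is impossible as $\lambda\to\infty$.

\emph{Step 3: case (c).} Now $Y=(\xi,\zeta)$ is continuous, and we work under $\PP_\ell$. Since $(v,\Omega')$ is independent of the points of $\cN_1$ with marks in $D$, we have $\EE_\ell|v|^2\le K\EE|v|^2$. Up to $\delta\wedge\tau_W$, the coefficients of $Y$ are bounded by $KL^2|Y|+K|v|$. As $L^4\delta\to0$, Gronwall's inequality gives
\begin{equation}\label{short}
\EE_\ell|Y(\delta\wedge\tau_W)-Y(0)|^2\le K\Big(L^4\delta+\EE\int_0^\delta|v|^2dt\Big)\to0.
\end{equation}

Fix $p\in(1,q)$, and put $F=(1+|Y|^2)^{p/2}$ and $U=|\xi|^p-\ep F$. Where $U>0$ we have $1+|Y|\le K_\ep|\xi|$. The Hessian of $|\xi|^p$ is at least $p(p-1)|\xi|^{p-2}I$, and that of $F$ is at most $p(1+|Y|^2)^{p/2-1}I$. By (\ref{split}) and $v_1=0$, on $\{U>0\}$ and before $\tau_W\wedge h_0$,
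\begin{align*}
\text{drift of }|\xi|^p&\ge\big(c_2w^2-K_\ep(1+w)\big)|\xi|^p,\\
\text{drift of }F&\le\big(K_2w^2+K_\ep(1+w)\big)|\xi|^p+K|v|^2.
\end{align*}
Here $c_2>0$ and $K_2$ do not depend on $\ep$. Choose $\ep$ such that $\ep K_2\le c_2/2$ and $U(0)\ge M^{-p}/2$. Put $\vartheta=\tau_W\wedge L^{-1}$. For large $\ell$, (\ref{b2}) shows that the drift of $U$ is at least $c_3L^2U-K|v|^2$ on $[\delta,\vartheta]\cap\{U>0\}$, with $c_3>0$.

Apply It\^o's formula to $e^{-c_3L^2(t-\delta)}U(t)$, from time $\delta$ until $\vartheta$ or the first zero of $U$, whichever comes first. Localization can be removed because $U\le\sup|\xi|^p$. This gives
\[
\EE_\ell\big(U(\delta)^+;\tau_W>\delta\big)\le K\EE_\ell\big(e^{-c_3L^2\vartheta}\sup|\xi|^p\big)+K\EE\int_0^{1/L}|v|^2dt.
\]
By (\ref{short}), the lower limit of the left side is at least $M^{-p}/2$. By (\ref{b1}), $\vartheta=1/L$ outside an event of probability at most $Ke^{-cL}$, and $\EE_\ell\sup|\xi|^q\le e^{K\ell^2}$. H\"older's inequality thus bounds the first term on the right by $\exp(K\ell^2-ce^{\ell g})$. The right side tends to zero, a contradiction.
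\end{proof}

The noise $\omega_2$ does not drive $X_1$ directly. The next lemma uses this to remove the dependence on $A_2(s)$.

\begin{lemma}\label{free}
Under the assumptions of Lemma \ref{key}, $X_1$ is free of $\omega_2$.
\end{lemma}

\begin{proof}
Fix $\theta\in\RR$ and a bounded $\cH$-measurable variable $H$. Put
\[
\Lambda(s,t)=\frac{(A_2(t)/A_2(s))^{\mathrm i\theta}}{\EE(A_2(t)/A_2(s))^{\mathrm i\theta}},\qquad H(t)=\EE(H\mid\cF_t).
\]
The characteristic function of a L\'evy process has no zeros, so $\Lambda(s,\cdot)$ is a bounded martingale driven by $\omega_2$. By martingale representation, $H(\cdot)$ is driven by the other noises. Hence $H(\cdot)X_1$ has zero covariation with $\Lambda(s,\cdot)$. Let $\chi$ be its drift. The bracket of the bounded martingale $H(\cdot)$ has all moments, so Theorem \ref{ex} and the Kunita--Watanabe inequality give $\EE\int_0^T|\chi|dt<\infty$.

Let $t\in(0,T)$ be a Lebesgue point of $\chi:[0,T]\to L^1(\PP)$, and put $G(s)=\EE(H\Lambda(0,s)X_1(t))$. For $s\le t-h$, the triples
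\[
\big(\Lambda(0,s),\Lambda(s,s+h),A_2(t)\big)\quad\text{and}\quad\big(\Lambda(0,s),\Lambda(t-h,t),A_2(t)\big)
\]
have the same law, and each is independent of $\cH$. Lemma \ref{key} and then integration by parts give
\begin{align*}
G(s+h)-G(s)&=\EE\Big(\Lambda(0,s)\big(\Lambda(t-h,t)-1\big)H(t)X_1(t)\Big)\\
&=\EE\int_{t-h}^t\Lambda(0,s)\big(\Lambda(t-h,r)-1\big)\chi(r)dr.
\end{align*}
The local martingale omitted here has an integrable supremum. The last expression is $o(h)$, uniformly in $s$. Indeed, replacing $\chi(r)$ by $\chi(t)$ costs $o(h)$, and $\Lambda(t-h,r)\to1$ boundedly in probability.

Summing over a uniform partition of $[0,t]$ and refining it gives $G(t)=G(0)$. Equivalently,
\[
\EE\Big(HA_2(t)^{\mathrm i\theta}\big(X_1(t)-\EE(X_1(t)\mid\cH)\big)\Big)=0.
\]
By continuity in $L^1$ this holds for every $t$. Since $H$ and $\theta$ are arbitrary, Lemma \ref{key} and uniqueness of Fourier transforms give $X_1(t)=\EE(X_1(t)\mid\cH)$.
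\end{proof}

\noindent\textbf{Proof of Theorem \ref{nec}.}
Finite cost implies (\ref{mom}) by Theorem \ref{ex}. Suppose that $\bu$ separates agents $1$ and $2$. This time replace $\omega_2$ by a fully independent copy, and again use primes. We have $u_1'=u_1$, and $X_1'=X_1$ by Lemma \ref{free}. By uniqueness of the semimartingale decomposition, the reinforcing coefficient $\phi$ (that is, $b$ or $\sigma e$) satisfies
\begin{equation}\label{same}
\phi(X_1,\mu^N,u_1)=\phi(X_1,(\mu^N)',u_1)\qquad dt\,d\PP\text{-a.e.}
\end{equation}

(i) Lemma \ref{free} applies to every pair, so each $X_l$ is a function of $\omega_l$. Hence the two measures in (\ref{same}) differ only in their second atom. For a.e.\ $t$, Fubini's theorem allows us to freeze everything except $\omega_2$. We obtain deterministic $x_0,\mu_0,u_0,\phi_0$ such that
\[
\phi\big(x_0,\mu_0+N^{-1}A_2(t)\delta_{X_2(t)},u_0\big)=\phi_0\quad\text{a.s.}
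\]
For $w>0$, the map $y\mapsto\phi(x_0,\mu_0+w\delta_y,u_0)$ is continuous and strongly monotone. It takes the value $\phi_0$ at exactly one point, which depends continuously on $w$. So $X_2(t)$ is a function of $A_2(t)$, and likewise for every agent. If $e_0\perp\beta$, the process $X_i$ is then independent of $e_0^\top W_i$. Their covariation $\int\sigma e_0\,dt$ must vanish, which proves the second assertion.

(ii) Taking $\mu=0$ and $w=1$ in the definition of a reinforcing coefficient shows that $\phi$ is injective as a function of $\langle\mu,\iota\rangle$. Thus (\ref{same}) gives $m^N=(m^N)'$. The part of $dm^N$ driven by $\omega_2$ is
\[
\frac{A_2}N\Big((\sigma+X_2\beta^\top)dW_2+\int_{U_0}\big((1+\gamma)\eta+\gamma X_2\big)\widetilde\cN_2(dt,dz)\Big).
\]
The process $(m^N)'$ has no such part, which proves (\ref{hedge}). If $\bu$ is decentralized, $m^N=(m^N)'$ reduces to $A_2X_2=A_2'X_2'$. The two sides are independent, so they are deterministic. \qed

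\section{Sufficient condition}

\noindent\textbf{Proof of Theorem \ref{suf}.}
Here constants do not depend on $N$. The bound $\PP(\tau_N\le T)\le N^{1-p/2}\EE\sup A^p$ proves the first assertion.

Let $(\bar X_i,\bar u_i)$ be the copy of $(X,u)$ built from $\omega_i$. Put
\[
\bar\mu^N=\frac1N\sum_jA_j\delta_{\bar X_j},\qquad\rho_N=\rho(\bar\mu^N,\mu),\qquad\ep_N^2=\EE\int_0^T\rho_N^4dt.
\]
The test functions defining $\rho$ form a totally bounded family on each compact set, and $\EE A(1+|X|)<\infty$. The law of large numbers therefore gives $\rho_N(t)\to0$ a.s. Since $\rho_N(t)$ is bounded in $L^8$, uniformly in $N$ and $t$, we have $\ep_N\to0$.

Next put
\[
Z=\frac1N\sum_i|X_i-\bar X_i|^4,\qquad S=\frac1N\sum_jA_j^2,\qquad S^*=\frac1N\sum_j\min\Big(\sup_{t\le T}A_j(t)^2,N\Big).
\]
Before the alarm, $S\le S^*$. By independence and the inequality $e^{\lambda y}\le1+e^\lambda y$ on $[0,1]$, for every $\lambda>0$,
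\begin{equation}\label{exp}
\EE e^{\lambda S^*}\le\big(1+N^{-1}e^\lambda\EE\sup A^2\big)^N\le K_\lambda.
\end{equation}
By (\ref{rho}), $\rho(\mu^N,\mu)\le S^{1/2}Z^{1/4}+\rho_N$. It\^o's formula then bounds the drift of $Z$, before the alarm, by $K(1+S)Z+K\rho_N^4$. For every stopping time $\vartheta\le\tau_N\wedge T$, localization and Fatou's lemma give
\[
\EE\Big(Z(\vartheta)\exp\Big(-K\int_0^\vartheta(1+S)dt\Big)\Big)\le K\ep_N^2.
\]
With (\ref{exp}) and H\"older's inequality, this yields $\EE Z(\vartheta)^{3/4}\le K\ep_N^{3/2}$. Consequently,
\[
\frac1N\sum_i\EE|X_i(\vartheta)-\bar X_i(\vartheta)|^2\le K\ep_N,\qquad\EE|\bX(\tau_N\wedge T)|^3\le KN^{3/2}.
\]

On $\{\tau_N\le T\}$, apply the strong Markov property and (S). The factor in (S) that involves the weights has $L^6$ norm at most $KN^K$. This includes the extra factor allowed when $\gamma=0$, because then $N^{-1}\sum_jA_j(\tau_N)\le a+1+S^*$. By H\"older's inequality, the expected quadratic cost after the alarm is at most $KN^K\PP(\tau_N\le T)^{1/6}\le K/N$. The same bound holds for $(\bar X_i,\bar u_i)$ on this event. Hence $\bu^N\in\cU_N$ and
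\begin{equation}\label{close}
\frac1N\sum_i\EE\Big(|X_i(T)-\bar X_i(T)|^2+\int_0^T\big(|X_i-\bar X_i|^2+|u_i^N-\bar u_i|^2\big)dt\Big)\le K\Big(\ep_N+\frac1N\Big).
\end{equation}
Since $f$ and $\Phi$ have Lipschitz gradients, $J_N(\bu^N)\to J(u)$. Bounded controls are dense in $\cU$ and $J$ is continuous, so $\limsup V_N\le V$. \qed

\begin{remark}\label{rate}
For (\ref{lq}), the proof works with $\rho_N$ replaced by $|\bar m^N-m|$, where $\bar m^N=\langle\bar\mu^N,\iota\rangle$. Then $\ep_N\le K/N$, so the right side of (\ref{close}) is $O(1/N)$.
\end{remark}

\section{Three examples}

In the first example decentralization has infinite cost. In the second it causes a finite loss that does not vanish as $N\to\infty$. The third proves Theorem \ref{class}.

\begin{example}[Asset--liability management]
With constant coefficients, the cash balance in \cite[Section 3]{TX1} follows
\[
dX=(b_1X+b_2\EE(AX)+b_3u)dt+\sigma_0dW,\qquad dA=A(\alpha\,dt+\beta\,dW).
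\]
Let $b_2>0$, let $b_3,\sigma_0,\beta$ be nonzero, and take any cost as in Hypothesis \ref{h1}(4). This includes (\ref{toy}), and Hypothesis \ref{h2}(a) holds. Identity (\ref{hedge}) would force $X_i\equiv-\sigma_0/\beta$, whereas $X_i$ has nonzero quadratic variation. So every control that separates two agents has infinite cost. By Remark \ref{info}, this covers groups of size at most $\sqrt N$ and delayed observation. On the other hand, (S) holds with $u_i=-b_2m^N/b_3$. Thus $V_N^{\rm d}=\infty$ for all $N\ge2$, while $\limsup V_N\le V<\infty$.
\end{example}

\begin{example}[Perfect hedging]
Let $u=(u^1,u^2)$, $x=a=1$, and
\[
dX=(\EE(AX)+u^1)dt+u^2dW,\qquad dA=A\,dW,\qquad J(u)=\EE\int_0^T(X^2+|u|^2)dt.
\]
By Theorem \ref{nec}, a decentralized control of finite cost has $X_i=y_i/A_i$ with $y_i$ deterministic. Writing $y=N^{-1}\sum_jy_j$, It\^o's formula gives
\[
u_i^1=(\dot y_i+y_i)/A_i-y,\qquad u_i^2=-y_i/A_i.
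\]
Conversely, any $y_1,\dots,y_N\in H^1(0,T)$ with $y_i(0)=1$ define such a control. By convexity it is best to take all $y_i$ equal. Hence, for every $N\ge2$, $V_N^{\rm d}$ is the minimum of $J$ over the closed affine set of controls that make $AX$ deterministic.

This minimum is strictly larger than $V$. Indeed, the first-order conditions, obtained as in Step 1 below, are $u^1=-P$ and $u^2=-Q$, where
\[
dP=-(X+A\,\EE P)dt+Q\,dW,\qquad P(T)=0.
\]
Suppose that the optimum had $AX=y$ deterministic. Then $Q=y/A$, and $A(y-P)=\dot y+y$ is deterministic. The $dW$ coefficient of $A(y-P)$ is $A(y-P)-AQ=\dot y$, so $y\equiv1$. This gives $P(T)=1-1/A(T)\ne0$, a contradiction. Finally, (S) holds with $u_i=(-m^N,0)$. Therefore
\[
\limsup_NV_N\le V<V_2^{\rm d}=V_3^{\rm d}=\cdots<\infty.
\]
\end{example}

\begin{example}[Linear quadratic case]
Consider (\ref{lq}) under the assumptions of Theorem \ref{class}. Write $w_j=A_j/N$ and $\bar A=\sum_jw_j$.
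\end{example}

\noindent\textbf{Proof of Theorem \ref{class}.}
In Steps 1--4, constants do not depend on $N$. The constants $c_1,c_2,\dots$ below may have either sign.

\emph{Step 1: comparison with the limit.} The functional $J$ is continuous and uniformly convex, so it has a unique minimizer $\bar u$, with state $\bar X$. The maximum principle of \cite{TX2} takes the form
\begin{gather*}
dP=-(b_1P+\sigma_1Q+R_1\bar X+\pi A)dt+Q\,dW+\int_{U_0}R(z)\widetilde\cN(dt,dz),\qquad P(T)=R_3\bar X(T),\\
\pi=\EE(b_2P+\sigma_2Q),\qquad R_2\bar u+b_3P+\sigma_3Q=0.
\end{gather*}
Here it can also be checked directly. The backward equation is Lipschitz in $L^2$, and the last identity follows by applying It\^o's formula to the product of $P$ with a variation of the state.

Freeze the deterministic functions $m$ and $\pi$. These equations become the optimality system of an ordinary uniformly convex problem, with the extra running cost $2\pi AX$. Its unique solution has $P=k_0\bar X+k_1A+k_2$. Here $k_0\ge0$ solves
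\[
\dot k_0+(2b_1+\sigma_1^2)k_0+R_1=\frac{(b_3+\sigma_1\sigma_3)^2k_0^2}{R_2+\sigma_3^2k_0},\qquad k_0(T)=R_3,
\]
and $k_1,k_2$ solve linear ordinary differential equations. Thus $\bar u,P,Q$ are affine in $(\bar X,A)$ with bounded coefficients, and all these processes have bounded moments of every order.

Take independent copies of them, and put $\pi^N=N^{-1}\sum_i(b_2P_i+\sigma_2Q_i)$. Let $J_N(\bu)<\infty$, and let $\Delta$ be the quadratic cost of $(X_i-\bar X_i,u_i-\bar u_i)$, averaged over $i$. Expand the squares in $J_N$ and apply It\^o's formula to $P_i(X_i-\bar X_i)$. The stochastic integrals have mean zero by Theorem \ref{ex}. Using $\EE\bar m^N=m$, we find
\begin{align*}
J_N(\bu)-V-\Delta&=2\EE\int_0^T\big(\pi^N(m^N-m)-\pi(m^N-\bar m^N)\big)dt\\
&=2\EE\int_0^T(\pi^N-\pi)(m^N-m)dt.
\end{align*}
Both $\pi^N-\pi$ and $\bar m^N-m$ are $O(N^{-1/2})$ in $L^4$, and
\[
|m^N-\bar m^N|^2\le\Big(\frac1N\sum_jA_j^2\Big)\Big(\frac1N\sum_j|X_j-\bar X_j|^2\Big).
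\]
Hence
\[
|J_N(\bu)-V-\Delta|\le K\sqrt{\Delta/N}+K/N.
\]
So $V_N\ge V-K/N$ in all cases, and any control with $\Delta\le K/N$ costs at most $V+K/N$. By Remark \ref{rate}, (S) implies $|V_N-V|\le K/N$.

\emph{Step 2: proof of (i).} Take $u_i=\bar u_i$. If $b_2=0$, then $X_i=\bar X_i$. If $b_2<0$, let $G=\sum_jw_j(X_j-\bar X_j)^2$. Its drift is at most
\[
KG+2b_2(m^N-\bar m^N)(m^N-m)\le KG-|b_2|(m^N-m)^2+|b_2|(\bar m^N-m)^2.
\]
Since $G\ge0$ and $G(0)=0$, localization gives $\EE\int_0^T(m^N-m)^2dt\le K/N$. The linear equation for $X_i-\bar X_i$ then gives $\Delta\le K/N$.

\emph{Step 3: (\ref{C}) implies (S).} Use $u_i=-\lambda m^N$, where $\lambda$ may depend on $\bar A$. Put $\hat b=b_2-\lambda b_3$, $\hat\sigma=\sigma_2-\lambda\sigma_3$ and $G=\sum_jw_jX_j^2$. The drift of $G$ is at most
\[
KG+\big(2\hat b+2(\sigma_1+\beta)\hat\sigma+\hat\sigma^2\bar A\big)(m^N)^2,
\]
and $d\langle G\rangle/dt\le KG^2+8\hat\sigma^2\bar A(m^N)^2G$. So the drift of $G^2$ is at most
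\[
KG^2+\big(4\hat b+4(\sigma_1+\beta)\hat\sigma+10\hat\sigma^2\bar A\big)(m^N)^2G.
\]
If $\sigma_3=0\ne b_3$, choose $\lambda$ affine in $\bar A$ so that the bracket vanishes. In the other case of (\ref{C}), choose $\lambda=\sigma_2/\sigma_3$, so that $\hat\sigma=0$ and $\hat b\le0$. Either way, starting from a given state at time $s$, we get $\EE G(t)^2\le KG(s)^2$. Since $X_j^2\le NG/A_j$ and $(m^N)^2\le\bar AG$, the Cauchy--Schwarz inequality gives (S).

\emph{Step 4: proof of (iii).} By Step 3 we may assume $\sigma_3\ne0$. Choose the linear feedback that makes the diffusion coefficient of $X_i$ equal to $-\beta(X_i+m^N)$. Then
\[
dm^N=m^N\Big((c_1+c_2\bar A)dt-\beta\sum_jw_jdW_j\Big),\qquad d\bar A=\alpha\bar A\,dt+\beta\sum_jw_jdW_j.
\]
Therefore
\[
m^N(t)=m^N(s)\exp\Big(c_1(t-s)+\bar A(s)-\bar A(t)+\sum_j\int_s^t\big((c_2+\alpha)w_j-\tfrac12\beta^2w_j^2\big)dr\Big).
\]
Each integrand is at most $K\min(w_j,1)$. The weights are independent, so from a given state at time $s$,
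\[
\EE\,m^N(t)^2\le Km^N(s)^2e^{2\bar A(s)}\prod_j(1+Kw_j(s))\le Km^N(s)^2e^{K\bar A(s)}.
\]
Each $X_i$ solves a linear equation with constant coefficients and input $m^N$. Hence (S) holds with the extra factor.

\emph{Step 5: $V_N^{\rm d}=\infty$ in (ii).} Hypothesis \ref{h2}(c) holds if $\sigma_2\ne0$, and Hypothesis \ref{h2}(b) holds if $\sigma_2=0<b_2$. As $\eta=0$, the second identity in (\ref{hedge}) would give $X_i\equiv0$, contrary to $x\ne0$. If $b_3=\sigma_3=0$, the control has no effect, so also $V_N=J_N(0)=\infty$.

\emph{Step 6: the remaining case of (ii).} Here $\sigma_3\ne0$ and $\kappa=b_2-\theta\sigma_2>0$, where $\theta=b_3/\sigma_3$. Constants may now depend on $N$ and $\bu$. Suppose that $J_N(\bu)<\infty$, and let $\varsigma_i$ be the diffusion coefficient of $X_i$. Eliminating $u_i$ gives
\begin{align}
dX_i&=(c_3X_i+\kappa m^N)dt+\varsigma_i(dW_i+\theta\,dt),\label{Xi}\\
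dm^N&=(c_4+\kappa\bar A)m^Ndt+\sum_jw_j(\varsigma_j+\beta X_j)\big(dW_j+(\theta+\beta)dt\big)\nonumber\\
&\quad+\sum_jw_jX_j\int_{U_0}\gamma\,\widetilde\cN_j(dt,dz).\label{mN}
\end{align}
We show that all the states must be very small when $A_1$ is large, and then that they cannot become small quickly enough.

Fix $t\le T/2$ and $\ep\in(0,1/2)$. Let $L$ be large and $h=L^{-1/4}$. Define $\hat\PP$ by modifying the noises on $[t,t+h]$ as follows: each $W_j$ receives the drift $-(\theta+\beta)$, and all marks with $\gamma<-\ep$ are suppressed. These marks have finite measure. The density is independent of $\cF_t$, and each of its moments is bounded uniformly in $t$ and $L$. In (\ref{mN}) the suppression only changes $c_4$ into another constant $c_\ep$. Hence $m^N(r)\exp(-\int_t^r(c_\ep+\kappa\bar A))$ is a $\hat\PP$-local martingale on $[t,t+h]$. It is dominated by $K_\ep\sup|m^N|$, so it is a martingale by Theorem \ref{ex}. Two applications of H\"older's inequality give
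\begin{equation}\label{disc}
|m^N(t)|\le K_\ep\,\Xi\;\hat\EE\Big(e^{-5\kappa\int_t^{t+h}\bar A}\,\Big|\,\cF_t\Big)^{1/5},\qquad\Xi=\sup_{r\le T}\EE\big(\sup|m^N|^{3/2}\mid\cF_r\big)^{2/3}.
\end{equation}
By Doob's inequality, $\Xi\in L^{7/4}$.

Under $\hat\PP$, the jumps of $\ln A_1$ on $[t,t+h]$ are at least $-2\ep$. For $\lambda\ge1$, the Laplace exponent of $-\ln A_1$ at $\lambda$ is therefore at most $K(\lambda^2+\lambda e^{2\ep\lambda})$. Take $\lambda=\ln L/(16\ep)$, so that $h$ times this bound tends to zero. The exponential maximal inequality gives, for large $L$,
\[
\hat\PP\Big(\inf_{t\le r\le t+h}\frac{A_1(r)}{A_1(t)}<L^{-1/2}\,\Big|\,\cF_t\Big)\le2\exp\Big(-\frac{(\ln L)^2}{32\ep}\Big).
\]
Outside this event, $A_1(t)>L$ implies $\int_t^{t+h}\bar A\ge L^{1/4}/N$. Since $\ep$ is arbitrary, (\ref{disc}) shows that for every $C$ and all large $L$,
\[
|m^N(t)|\,1_{\{A_1(t)>L\}}\le\Xi\,e^{-C(\ln L)^2}.
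\]
By right continuity, this holds a.s.\ for all $t<T/2$ simultaneously.

Let $D$ be the set of marks chosen at the beginning of Section 4. At a point of $\cN_j$ with mark $z\in D$, the process $m^N$ jumps by $\gamma(z)w_j(t-)X_j(t)$. If $A_1(t-)>L$, the last bound applies both before and after the jump. Summing over these points and using the compensation formula, we get
\begin{equation}\label{small}
\EE\int_0^{T/2}A_j|X_j|\,1_{\{A_1>L\}}dt\le Ke^{-C(\ln L)^2},\qquad1\le j\le N,
\end{equation}
for every $C$ and all large $L$.

Now take $L=e^{\ell g}$, $\delta$ and $\PP_\ell$ as in Section 4. Remove the drift $\theta$ in (\ref{Xi}) by a Girsanov transformation up to $\tau_W\wedge2\delta$. Its density is bounded above and below, uniformly in $\ell$. By Tanaka's formula and (\ref{b2}), $e^{KL^2t}\sum_i|X_i(t)|$ is then a submartingale up to this time. Since $L^2\delta\to0$,
\[
|x|\le K\EE_\ell|\bX(t\wedge\tau_W)|,\qquad\delta\le t\le2\delta.
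\]
Average over $t\in[\delta,2\delta]$, and split according to whether $\tau_W>t$. By (\ref{b1}), (\ref{b2}), and (\ref{small}) at level $cL$,
\[
|x|\le e^{K\ell^2}\Big(\delta^{-1}e^{-C(\ln(cL))^2}+\big\|\sup|\bX|\big\|_{L^{3/2}}\,e^{-c/\delta}\Big).
\]
Here $K$ does not depend on $C$, and $\ln L=\ell g$. For $C$ large, the right side tends to zero as $\ell\to\infty$. This contradicts $x\ne0$, so $V_N=\infty$. \qed

\section{Concluding remarks}

Interaction of linear growth is harmless in the limit problem, where the weight enters through an expectation. In a finite population it makes the weights act as growth rates. The resulting failure is carried by rare events. The estimate before the alarm in Section 5 does not use (S), so under independent copies of a control with all moments, the states still converge in probability. A simulation is therefore unlikely to reveal that the expected cost is infinite.

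Jumps matter in two ways. First, parts (ii) and (iii) of Theorem \ref{class} show that they can make even the centralized value infinite. Second, the condition $\nu(\gamma>0)>0$ in Hypothesis \ref{h2}(c) cannot be replaced by $\beta\ne0$. If $\gamma=0$ and $\sigma_1=\sigma_2=-\beta\ne0$, the computation in Step 4 shows that the zero control has finite cost, although (\ref{hedge}) fails.

We have not classified $V_N^{\rm d}$ for continuous weights when $\sigma_2\ne0$, or when $b_2>0$ and $\sigma_1\beta<0$. Our notion of decentralization also excludes general feedback on an agent's own state, which can reveal the mean field through its dynamics. These cases remain open, as does the case of weight coefficients that depend on the state or the control.

\end{document}
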